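# Sharp-Order Variance Bounds for the Smoothed Log-Spectrogram at Every Grid Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Complex demodulation estimates an evolutionary log-spectrum by kernel smoothing the logarithm of a single-taper spectrogram. For a slowly evolving Gaussian process, a fixed smooth real taper and a rectangular time-frequency lattice, the taper and the lattice enter the asymptotic variance through one constant, $V$. We determine how small $V$ can be, given the density $D$ of the lattice and the time-bandwidth product $U$ of the taper, which governs the bias of the point estimates. The infimum over all tapers is $\pi^2/(6D)$ for $D\le1$ and $1+(\pi^2/6-1)/D$ for $D\ge1$. For $D<1$ it is attained. For $D=1$, the least excess over the infimum has exact order $e^{-2U}$. For each fixed $D>1$, it has exact order $1/U$. The tapers which achieve these orders are explicit. The case $D=1$ is a quantitative Balian–Low theorem with the sharp constant in the exponent.

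## I. Introduction

This article asks how far complex demodulation can be improved by changing the taper and the lattice. Riedel (1993) estimates the logarithm of the evolutionary spectrum of Priestley (1965) in two steps. A single-taper Fourier transform is evaluated on a lattice with spacings $\delta t$ and $\delta f$. The logarithm of its squared modulus is then averaged with a two-dimensional kernel. Riedel optimizes the length of the taper and the halfwidths of the kernel. He leaves the shape of the taper free and treats the grid overlap qualitatively.

Each of these two remaining choices has a cost. The density, $D=1/(\delta t\,\delta f)$, counts the point estimates which must be computed. The time-bandwidth product, $U$, normalized to one for a Gaussian taper, sets the size of their bias. Increasing either can lower the constant $V$ in the asymptotic variance. For Gaussian processes, smooth real tapers and rectangular lattices, we find the following tradeoff.

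| Lattice density | Infimum of $V$ | Least excess at time-bandwidth product $U$ |
|---|---|---|
| $D<1$ | $\pi^2/(6D)$ | zero for large $U$ |
| $D=1$ | $\pi^2/6$ | of order $e^{-2U}$ |
| $D>1$, fixed | $1+(\pi^2/6-1)/D$ | of order $1/U$ |

Thus overlap can remove most of the familiar penalty $\pi^2/6$ for taking the logarithm first. However, the approach to the infimum changes from exponential to algebraic as soon as the density exceeds one.

Previous studies supply several ingredients. The exact covariance of two log-periodogram values is a dilogarithm (Sodin & Tsirelson (2004), Ephraim & Roberts (2005)). The first row of the table follows from this formula and the windows of Daubechies, Grossmann & Meyer (1986). The lower bound in the middle column rests on the lattice form of the bound of Welch (1974), which comes from the identity of Janssen (1995). Riedel & Sidorenko (1996) reduce the logarithmic penalty in a different way, by averaging several tapers before the logarithm is taken.

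At $D=1$, the Balian–Low theorem says that the excess is positive (see Daubechies (1990)). Gautam (2008) strengthened that theorem by degree theory. Nitzan & Olsen (2013, 2019) proved quantitative forms for Riesz bases, including a logarithmic bound in finite dimensions, which are sharp up to constant factors. Here the constant in front of the logarithm is needed, because it becomes the exponent in $e^{-2U}$. Our contribution is the matching bounds in the last two rows of the table, which to our knowledge are new.

Section II defines the variance constant and states the theorem. Section III proves the lower bound for $D>1$, and Section IV constructs tapers which match it. Section V treats $D=1$. Section VI discusses the consequences for complex demodulation. The appendix derives the variance formula.

## II. Variance of the Smoothed Log-Spectrogram

Throughout, $c$ and $C$ are positive constants which may change from line to line, and $\|x\|$ is the distance from $x$ to the nearest integer. The process is

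$$x_t=\int_{-1/2}^{1/2}A(f,t)e^{2\pi ift}\,dW(f),\tag{2.1}$$

where $\int e^{2\pi ift}dW(f)$ is real Gaussian white noise of unit variance. The amplitude has period one in $f$ and satisfies $A(-f,t)=\overline{A(f,t)}$. We assume

$$|A|\ge c,\qquad |A(f,t)-A(f',t')|\le C\Big(\frac{|f-f'|}{\lambda_F}+\frac{|t-t'|}{\tau}\Big),\tag{2.2}$$

with $\lambda_F\le1$ and $\tau\lambda_F\to\infty$.

A *taper* is a real, smooth, compactly supported function $g$ with $\int g^2=1$. We fix a taper, a frequency $0<f_0<1/2$, and grid parameters $a,b>0$, which are Riedel's $p_T$ and $p_F$. Let

$$\Lambda=a\mathbb Z\times b\mathbb Z,\qquad D=1/(ab).$$

We take $N$ of the order $(\tau/\lambda_F)^{1/2}$ which Riedel recommends. At $t_j=jaN$ and $f_k=f_0+kb/N$, the transform is

$$y_{jk}=N^{-1/2}\sum_t x_t\,g(t/N-ja)\,e^{-2\pi if_kt}.$$

For a continuous, compactly supported kernel $K$ of integral one, the estimate of $\ln|A(f_0,0)|^2$ is

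$$\hat\theta=\frac1{H_TH_F}\sum_{j,k}K\Big(\frac j{H_T},\frac k{H_F}\Big)\big(\ln|y_{jk}|^2+\gamma\big),\tag{2.3}$$

where $\gamma$ is Euler's constant. The normalized halfwidths are $h_T=H_TaN/\tau$ and $h_F=H_Fb/(N\lambda_F)$.

The squared ambiguity function of the taper is

$$F_g(t,f)=\Big|\int g(x)\overline{g(x-t)}e^{-2\pi ifx}dx\Big|^2=\Big|\int\hat g(\omega)\overline{\hat g(\omega-f)}e^{2\pi it\omega}d\omega\Big|^2.\tag{2.4}$$

We write $\mathrm{Li}_2(x)=\sum_{k\ge1}x^k/k^2$.

**Proposition.** *Under these assumptions, if $H_T,H_F\to\infty$ and $h_T,h_F\to0$, then*

$$\mathrm{Var}[\hat\theta]=\big(V(g)+o(1)\big)\frac{\int K^2}{\tau\lambda_Fh_Th_F},\qquad V(g)=\frac1D\sum_{z\in\Lambda}\mathrm{Li}_2\big(F_g(z)\big).\tag{2.5}$$

The proof is in Appendix A.

The bias of the point estimates involves the moments $\sigma_T^2=\int t^2|g|^2$ and $\sigma_F^2=\int f^2|\hat g|^2$. These are $\bar D_\nu$ and $\bar B_\nu$ in Riedel's Eq. 2.11. When the sizes of the two terms of that equation are balanced, each is proportional to $U(g)/(\tau\lambda_F)$, where

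$$U(g)=4\pi\sigma_T\sigma_F\ge1.$$

Dilating the taper and the time axis together changes $(a,b)$ to $(sa,b/s)$ and preserves $V$, $U$ and $D$. The quantity

$$V_{\min}(D,U)=\inf\{V(g):\ U(g)\le U\}$$

therefore depends on the lattice only through $D$. We compare it with

$$V_*(D)=\frac{\pi^2}{6D}+\max\Big(0,\,1-\frac1D\Big).$$

**Theorem.** *Let $U\ge2$.*

*(a) If $D<1$, then $V_{\min}(D,U)=V_*(D)$ for all sufficiently large $U$.*

*(b) If $D=1$, then, with absolute constants,*

$$c\,e^{-2U}\le V_{\min}(1,U)-\frac{\pi^2}6\le C\,e^{-2U}.\tag{2.6}$$

*(c) For every real $D>1$ there is a constant $C_D$ such that*

$$\frac{(1-1/D)^3}{200\,U}\le V_{\min}(D,U)-V_*(D)\le\frac{C_D}U.\tag{2.7}$$

We prove the lower bounds for all complex Schwartz functions of unit norm. For the upper bounds, it suffices to construct real Schwartz functions. Indeed, $V$ and $U$ are continuous in the Schwartz topology, so a distant smooth cutoff changes them arbitrarily little. It also suffices to treat large $U$, since a truncated Gaussian has $U(g)<2$ and finite $V$.

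## III. Lower Bounds for Overlapping Lattices

The origin contributes $\pi^2/(6D)$ to Eq. 2.5, and all other terms are nonnegative. Hence $V\ge V_*(D)$ for $D\le1$.

To prove part (a), take $b=1$ and $a=1/D>1$. Let $\vartheta$ rise smoothly from $0$ to $\pi/2$ on a compact subinterval of $(0,\min(1,a-1))$. Set

$$g(t)=\sin\vartheta(t),\qquad g(t+1)=\cos\vartheta(t)\qquad(0\le t<1),\tag{3.1}$$

and $g=0$ elsewhere. The translates of $g$ by $a\mathbb Z$ have disjoint supports, and $\sum_lg(t+l)^2=1$. Thus $F_g$ vanishes on $\Lambda\setminus0$, which proves (a).

Now let $D>1$, and write $F=F_g$. We use the classical fact that $F$ is its own symplectic Fourier transform:

$$\iint F(t,f)\,e^{2\pi i(tf'-ft')}\,dt\,df=F(t',f').$$

It follows from Moyal's formula (Gröchenig (2001)). Poisson summation then gives Janssen's identity,

$$\frac1D\sum_{\Lambda}F=1+T(g),\qquad T(g)=\sum_{\Lambda^\circ\setminus0}F,\qquad\Lambda^\circ=b^{-1}\mathbb Z\times a^{-1}\mathbb Z.\tag{3.2}$$

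Separating the linear term of the dilogarithm, we obtain

$$V(g)-V_*(D)=T(g)+\frac1D\sum_{\Lambda\setminus0}\big(\mathrm{Li}_2(F)-F\big).$$

Since $x^2/4\le\mathrm{Li}_2(x)-x\le x^2$ on $[0,1]$,

$$T(g)+\frac1{4D}\sum_{\Lambda\setminus0}F^2\ \le\ V(g)-V_*(D)\ \le\ T(g)+\sum_{\Lambda\setminus0}F^2.\tag{3.3}$$

By Eq. 3.2, the values of $F$ on $\Lambda\setminus0$ add up to at least $D-1$. A good taper must spread this mass thinly, and $U$ limits how far it can do so. The argument is a lattice relative of the volume bounds of Price & Hofstetter (1965).

Dilate so that $\sigma_T^2=\sigma_F^2=U/(4\pi)$, where $U=U(g)$. From Eq. 2.4 and $\cos x\ge1-x^2/2$,

$$F(t,0)\ge1-\pi Ut^2,\qquad F(0,f)\ge1-\pi Uf^2.$$

If $a$ or $b$ exceeds $(2\pi U)^{1/2}$, then $T(g)\ge1/2$ and the lower bound holds. We therefore assume $a,b\le(2\pi U)^{1/2}$.

By Plancherel's theorem, $F$ is a probability density. Its time marginal is the law of the difference of two independent variables with density $|g|^2$. The same holds in frequency with $|\hat g|^2$. Hence

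$$\int\pi|z|^2F(z)\,dz\le2\pi(\sigma_T^2+\sigma_F^2)=U.$$

Put $q=1-1/D$ and $\varphi(z)=\exp(-\pi q|z|^2/(2U))$. Then $\int\varphi F\ge1-q/2$. Both $\varphi$ and $F$ have nonnegative Fourier transforms, so their product does too. Poisson summation gives $\sum_\Lambda\varphi F\ge D\int\varphi F$. Removing the origin,

$$\sum_{\Lambda\setminus0}\varphi F\ge D(1-q/2)-1=Dq/2.\tag{3.4}$$

Comparing each Gaussian sum with its integral, we also have

$$\sum_\Lambda\varphi^2\le D\big(a+\sqrt{U/q}\big)\big(b+\sqrt{U/q}\big)\le\big(1+\sqrt{2\pi}\big)^2\frac{DU}q\le\frac{25DU}{2q}.\tag{3.5}$$

The Cauchy–Schwarz inequality and Eqs. 3.4–3.5 give $\sum_{\Lambda\setminus0}F^2\ge Dq^3/(50U)$. With Eq. 3.3, this proves the lower bound in Eq. 2.7.

## IV. Construction of Tapers of Optimal Order

We now prove the upper bound in Eq. 2.7. Take $a=1$ and $b=1/D$, so that $\Lambda^\circ=D\mathbb Z\times\mathbb Z$. Constants in this section may depend on $D$.

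The construction has two stages. We choose an initial window $g_0$, and pass it through an all-pass filter with cubic phase. The use of a cubic phase to flatten an ambiguity function goes back at least to Alltop (1980). Here the filter must be periodic in order to preserve $T$. It then has no effect at integer frequency shifts and little effect near them, so the initial window must deal with those shifts.

*A) The filter*

Let $g_0$ be a real Schwartz function of unit norm. Define

$$G_k(\omega)=\sum_{l\in\mathbb Z}\hat g_0(\omega+l)\overline{\hat g_0(\omega+l-kb)},\qquad\Gamma_k=\sup|G_k|+\int_0^1|G_k'|.$$

Let $T'(g_0)$ be the sum of $F_{g_0}(j,kb)$ over the nonzero points of $\Lambda$ with $kb\in\mathbb Z$.

Let $\psi$ be the extension of $\omega^3-\omega/4$ from $[-\frac12,\frac12]$ with period one. It is odd and continuously differentiable, with $|\psi'|\le1/2$. For large $m$, set

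$$\hat g=e^{im\psi}\,\hat g_0.\tag{4.1}$$

Then $g$ is real and has unit norm. The filter preserves $\sigma_F$ and increases $\sigma_T$ by at most $m/(4\pi)$, so

$$U(g)\le U(g_0)+m\,\sigma_F(g_0).\tag{4.2}$$

By Eq. 2.4, $F_g(t,f)=F_{g_0}(t,f)$ whenever $f$ is an integer. Thus $T$ and $T'$ are unchanged. At the other lattice points,

$$F_g(j,kb)=\Big|\int_0^1G_k(\omega)\,e^{im[\psi(\omega)-\psi(\omega-kb)]+2\pi ij\omega}\,d\omega\Big|^2.\tag{4.3}$$

The circle splits into two arcs, on each of which $\psi''(\omega)-\psi''(\omega-kb)$ is a constant in $6(kb+\mathbb Z)$. Van der Corput's lemma (Stein (1993), Ch. VIII) states that if $|\phi''|\ge\lambda$ on an interval, then

$$\Big|\int e^{i\phi}G\Big|\le C\lambda^{-1/2}\Big(\sup|G|+\int|G'|\Big).$$

Hence $F_g(j,kb)\le C\Gamma_k^2/(m\|kb\|)$ for every $j$. Parseval's identity gives $\sum_jF_g(j,kb)\le\Gamma_k^2$. Multiplying the two bounds,

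$$\sum_jF_g(j,kb)^2\le\frac{C\,\Gamma_k^4}{m\|kb\|}.$$

To obtain a Schwartz function, we convolve $\psi$ with a narrow even mollifier. This preserves Eq. 4.2, $T$ and $T'$. As the mollifier shrinks, the array of integrals in Eq. 4.3 converges in $\ell^2$, by Parseval's identity and dominated convergence, since $\sum_k\int_0^1|G_k|^2<\infty$. It therefore converges in $\ell^4$. For a sufficiently narrow mollifier, Eq. 3.3 gives

$$V(g)-V_*(D)\le T(g_0)+T'(g_0)+\frac Cm\sum_{kb\notin\mathbb Z}\frac{\Gamma_k^4}{\|kb\|}.\tag{4.4}$$

It remains to choose $g_0$ so that Eq. 4.2 is $O(m)$ and Eq. 4.4 is $O(1/m)$.

*B) The initial window for irrational $D$*

We cancel the small divisors $\|kb\|$ exactly, so no Diophantine condition is needed. Since $\mathbb Z+D\mathbb Z$ is dense, there are integers $r,r'$ and a number $\eta>0$ such that $\beta=r+Dr'$ satisfies

$$\eta<\beta,\qquad\beta+\eta<\min(1,D-1).$$

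Let $\vartheta_0$ be smooth and nondecreasing. Let it rise from $0$ to $\pi/2$ on a compact subinterval of $(0,\eta)$, and equal $\pi/4$ on some open interval. Then $\vartheta_1=\min(\vartheta_0,\pi/2-\vartheta_0)$ is smooth and supported in $(0,\eta)$. Put

$$\vartheta(t)=\vartheta_0(t)+\vartheta_1(t-\beta),\qquad w=\tfrac12\sin2\vartheta_0,$$

so that

$$\sin\vartheta(t)\cos\vartheta(t)=w(t)-w(t-\beta).\tag{4.5}$$

Define $g_0$ from this $\vartheta$ by Eq. 3.1. It is a taper whose support has length less than $\min(2,D)$.

The derivative of $g_0^2$ is $p(t)-p(t-1)$, where $p=(\sin^2\vartheta)'$ is smooth and compactly supported. Hence

$$F_{g_0}(0,f)^{1/2}=|\hat p(f)|\,\frac{|\sin\pi f|}{\pi|f|}.\tag{4.6}$$

Together with the bound on the support, this gives $T(g_0)=0$. Since $kb\beta\equiv kbr\pmod1$, Eq. 4.5 gives

$$F_{g_0}(\pm1,kb)^{1/2}=|\hat w(kb)|\,\big|1-e^{2\pi ikbr}\big|\le2\pi|r|\,\|kb\|\,|\hat w(kb)|.\tag{4.7}$$

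Also, $F_{g_0}(j,kb)=0$ for $|j|\ge2$. Only $k=0$ has $kb\in\mathbb Z$, so $T'(g_0)=0$.

For $k\ne0$, $G_k$ is a trigonometric polynomial of degree at most one. By Eqs. 4.6–4.7, $\Gamma_k\le C\|kb\|/|k|$. The series in Eq. 4.4 therefore converges. Since $g_0$ does not depend on $m$, both requirements are met.

*C) The initial window for rational $D$*

Write $D=P/Q$ in lowest terms, with $P>Q\ge1$. We arrange $Q$ rows of a $P\times P$ Fourier matrix along the frequency axis. Let $u$ run from $-(P-1)/2$ to $(P-1)/2$, and $v$ from $-(Q-1)/2$ to $(Q-1)/2$, both in unit steps.

The points $ub+v$ differ by multiples of $1/P$. Two of them differ by an integer exactly when they have the same $u$. They differ by a multiple of $b$ exactly when they have the same $v$. Define

$$h(ub+v+s)=Q^{-1/2}\exp\big(2\pi i\,\mathrm{sgn}(s)\,uv/P\big),\qquad|s|<\frac1{2P},\tag{4.8}$$

and $h=0$ elsewhere. This step function has unit norm, and $h(-\omega)=\overline{h(\omega)}$.

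For an integer $l$, consider the product $h(\omega)\overline{h(\omega-l)}$.

- If $|l|\ge Q$, it vanishes.
- If $0<|l|<Q$, it equals $Q^{-1}\exp(2\pi i\,\mathrm{sgn}(s)\,ul/P)$ when $v$ and $v-l$ are both in range, and is zero otherwise. Periodizing with period $b$ sums over $u$ and gives zero.
- If $l=0$, its periodizations with periods $b$ and $1$ equal $D$ and $1$ respectively, almost everywhere.

The integers of the form $kb$ are multiples of $Q$. By Eq. 2.4, the window with Fourier transform $h$ therefore has $T=T'=0$.

Let $\hat g_0$ be the convolution of $h$ with an even mollifier of width $1/m$, rescaled to unit norm. Its supremum, total variation and support are bounded uniformly in $m$. Moreover,

$$\int|\hat g_0-h|^2\le C/m,\qquad\int|\hat g_0'|^2\le Cm.$$

Only boundedly many of the periodized products are nonzero, and each differs from its value for $h$ by $O(m^{-1/2})$ in $L^2$. Parseval's identity gives $T(g_0)+T'(g_0)\le C/m$. The series in Eq. 4.4 has boundedly many nonzero terms, with $\Gamma_k\le C$ and $\|kb\|\ge1/P$. Finally, $\sigma_F(g_0)\le C$ and $U(g_0)\le Cm^{1/2}$.

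In both cases, $U(g)\le Cm$ and $V(g)-V_*(D)\le C/m$. Taking $m$ to be a small multiple of $U$ completes the proof of part (c).

## V. The Critical Lattice

Let $ab=1$, and set $\epsilon^2=\sum_{\Lambda\setminus0}F_g$. Since $x\le\mathrm{Li}_2(x)\le2x$,

$$\epsilon^2\le V(g)-\pi^2/6\le2\epsilon^2.$$

Part (b) thus amounts to the following form of the Balian–Low theorem. *Every Schwartz function of unit norm satisfies*

$$U(g)\ge\ln(1/\epsilon)-C,\tag{5.1}$$

*with an absolute constant $C$, and this is sharp up to the value of $C$.*

We interpret $U$ as the energy of a Ginzburg–Landau vortex (Bethuel, Brezis & Hélein (1994)). The lower bound uses the growing discs of Sandier (1998) and Jerrard (1999), and Sandier's integration over level sets. We give the argument in full, because the constant must be uniform in the aspect ratio of the lattice.

*A) The Zak transform*

The Zak transform,

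$$Z(t,f)=\sqrt a\sum_lg(t+la)e^{-2\pi ilaf},$$

is unitary onto $L^2([0,a]\times[0,1/a])$; see Gröchenig (2001), Ch. 8. It satisfies

$$Z(t,f+1/a)=Z(t,f),\qquad Z(t+a,f)=e^{2\pi iaf}Z(t,f).$$

Away from the zeros, write locally $Z=\rho e^{i\phi}$, and let $\mathbf v=(\partial_t\phi,\ \partial_f\phi-2\pi t)$. Both $\rho$ and $\mathbf v$ are defined on the torus $\mathbb R^2/\Lambda$, which has unit area.

The transforms of $g'$ and $-2\pi itg$ are $\partial_tZ$ and $(\partial_f-2\pi it)Z$. The squared moduli of the Fourier coefficients of $\rho^2$ are the values of $F_g$ on $\Lambda$. Consequently,

$$E\equiv\int\big(|\nabla\rho|^2+\rho^2|\mathbf v|^2\big)=4\pi^2(\sigma_T^2+\sigma_F^2),\qquad\int(1-\rho^2)^2=\epsilon^2.\tag{5.2}$$

Around a circle of radius $r$ which avoids the zeros, the circulation of $\mathbf v$ is $2\pi(d-\pi r^2)$. Here the integer $d$ is the winding number of $Z$. Away from the zeros, $\mathrm{curl}\,\mathbf v=-2\pi$. Hence, if disjoint discs contain all the zeros in their interiors, Stokes' theorem on the complement gives

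$$\sum_id_i=1.\tag{5.3}$$

In particular, $Z$ has a zero and $\epsilon>0$.

Along a horizontal loop at height $f$ which avoids the zeros, the circulation lies in $2\pi(af+\mathbb Z)$. Therefore

$$\int_0^a|\mathbf v(t,f)|^2dt\ge4\pi^2\|af\|^2/a.\tag{5.4}$$

*B) The lower bound*

Dilate so that $\sigma_T=\sigma_F$. Then $E=2\pi U(g)$. Replacing $g$ by its Fourier transform if necessary, we assume $a\le1$. We may also assume $\epsilon<1/8$, since otherwise Eq. 5.1 is trivial.

Put $s_*^2=1-4\epsilon$. For $0<s<s_*$, Eq. 5.2 shows that $\{\rho\le s\}$ has area at most $1/16$. By Sard's theorem, for almost every such $s$ the set $\{\rho=s\}$ is a finite, nonempty union of smooth closed curves. Let $\ell=\ell(s)$ be their total length. We claim that

$$\Theta(s)\equiv\int_{\rho>s}|\mathbf v|^2\ge2\pi\ln(1/\ell)-C.\tag{5.5}$$

We begin with the horizontal loops. Let $\mathcal N$ be a closed set which contains the level curves and whose projection on the frequency axis has measure at most $1/4$. A horizontal loop which misses $\mathcal N$ lies entirely in $\{\rho>s\}$ or entirely in $\{\rho<s\}$. The heights of the second kind have measure at most $1/(16a)$. The heights with $\|af\|\ge1/4$ have measure $1/(2a)$. Applying Eq. 5.4 to those which remain,

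$$\int_{\{\rho>s\}\setminus\mathcal N}|\mathbf v|^2\ge\frac3{16a}\cdot\frac{\pi^2}{4a}\ge\frac1{4a^2}.\tag{5.6}$$

Note that $1/(4a^2)\ge2\pi\ln(1/a)-C$ for all $a\le1$.

If $\ell\ge1/8$, the claim is trivial. If $a/8\le\ell<1/8$, it follows from Eq. 5.6, with $\mathcal N$ the union of the curves.

Suppose now that $\ell<a/8$. Enclose each curve in the interior of a disc whose radius is the length of the curve. Whenever two closed discs meet, replace them by one disc which contains both and whose radius is the sum of their radii. This produces disjoint embedded discs of total radius $\ell$. Their complement is connected and has area greater than $1/16$, so $\rho>s$ there.

Next, expand all the discs about their centres by a common factor, merging them in the same way on contact. Stop when the total radius $R$ reaches $a/8$. There are finitely many mergers. Between mergers, Eq. 5.3 provides a disc with $d\ge1$. If its radius is $r$, the Cauchy–Schwarz inequality gives, on its boundary,

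$$\oint|\mathbf v|^2\ge\frac{2\pi(1-\pi r^2)^2}r\ge\frac{2\pi(1-2\pi R^2)}r.$$

We have $dr/r=dR/R$, and the annuli which are swept out are disjoint and lie in $\{\rho>s\}$. They contribute to $\Theta(s)$ at least

$$\int_\ell^{a/8}2\pi(1-2\pi R^2)\frac{dR}R\ge2\pi\ln\frac a{8\ell}-1.$$

We add Eq. 5.6, with $\mathcal N$ the union of the final discs. It compensates for the term $2\pi\ln a$, and Eq. 5.5 follows.

We now integrate over the levels. Fubini's theorem gives $\int\rho^2|\mathbf v|^2\ge\int_0^{s_*}2s\,\Theta(s)\,ds$. By Eq. 5.2 and the coarea formula,

$$1+\int|\nabla\rho|^2\ge\frac2\epsilon\int|1-\rho^2|\,|\nabla\rho|\ge\frac2\epsilon\int_0^{s_*}(1-s^2)\,\ell(s)\,ds.$$

We add these bounds and use $x\ell-y\ln\ell\ge y\ln(x/y)$, valid for $x,y,\ell>0$:

$$\begin{aligned}E+C&\ge\int_0^{s_*}\Big[\frac{2(1-s^2)}\epsilon\,\ell(s)-4\pi s\ln\ell(s)\Big]ds\\&\ge\int_0^{s_*}4\pi s\,\ln\frac{1-s^2}{2\pi s\epsilon}\,ds\ \ge\ 2\pi(1-4\epsilon)\ln\frac1\epsilon-C.\end{aligned}$$

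Since $\epsilon\ln(1/\epsilon)$ is bounded and $E=2\pi U(g)$, Eq. 5.1 is proved.

*C) A matching taper*

Take $a=b=1$. The Zak transform of the Gaussian $e^{-\pi t^2}$ is

$$Z_0(t,f)=e^{-\pi t^2}\sum_le^{-\pi l^2-2\pi l(t+if)}.$$

The series is a theta function, holomorphic in $t+if$. It has one zero in the unit square, at the centre, and this zero is simple. If $r$ denotes the distance to it on the torus, then

$$cr\le|Z_0|\le Cr,\qquad|\mathbf v|\le1/r+C.$$

For small $\delta>0$, define $g$ by its Zak transform,

$$Z=\kappa\,Z_0\,\big(|Z_0|^2+\delta^2\big)^{-1/2},\tag{5.7}$$

where $\kappa>0$ normalizes $g$. This transform is smooth and quasiperiodic, so $g$ is a Schwartz function. It is real because $Z(t,-f)=\overline{Z(t,f)}$.

Let $\rho_1=|Z|/\kappa$. Then

$$0\le1-\rho_1^2\le\frac{C\delta^2}{r^2+\delta^2},\qquad\rho_1\le\frac{Cr}\delta,\qquad|\nabla\rho_1|\le\frac{C\delta^2}{(r^2+\delta^2)^{3/2}}.$$

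The first bound gives $\int(1-\rho_1^2)^2\le C\delta^2$. Hence $\kappa=1+O(\delta)$ and $\epsilon^2\le C\delta^2$. The third gives $\int|\nabla\rho_1|^2\le C$. The field $\mathbf v$ is that of $Z_0$, so the second bound and $\rho_1\le1$ give

$$\int\rho_1^2|\mathbf v|^2\le C+\int_{r>\delta}(1/r+C)^2\le2\pi\ln(1/\delta)+C.$$

By Eq. 5.2, $U(g)\le E/(2\pi)\le\ln(1/\delta)+C$. Taking $\delta$ to be a large constant times $e^{-U}$ proves the upper bound in Eq. 2.6. This completes the proof of the theorem.

## VI. Discussion

Riedel's variance factor is proportional to $V$. His optimized leading-order loss for a kernel of order $p$ is therefore proportional to $V^{p/(p+1)}$, and the theorem says how far the taper and lattice can lower it. His approximate covariance, Eq. 3.7 of that article, amounts to replacing $\mathrm{Li}_2(x)$ by $\pi^2x/6$. By our Eq. 3.2, the approximation never predicts a value of $V$ below $\pi^2/6$. The whole gain from $\pi^2/6$ down to $V_*(D)$ comes from the exact covariance.

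Riedel suggests that little is gained by taking the grid parameters below one third. For the best tapers, this can now be quantified. At $a=b=1/3$ the infimum is $V_*(9)\approx1.072$, and unlimited overlap can only reduce it to one. For second-order kernels, the remaining gain in loss is under five percent.

The shape of the taper can matter more. For a Gaussian taper, $F=e^{-\pi|z|^2}$, and Poisson summation gives $V>\sum k^{-3}\approx1.202$ on every lattice. Since $V_*(4)\approx1.161$, the tapers of Section IV with $D=4$ and large $m$ have smaller $V$ than the Gaussian has at any overlap.

Riedel also proposes combining several resolutions. With nonnegative weights, the same floor holds in the finite white noise model, with $D$ counting all the point estimates. Let $x$ be circular white Gaussian noise in $\mathbb C^d$, and let $\nu_1,\dots,\nu_M$ be arbitrary unit vectors. For weights $\mu_i\ge0$ with sum one, the matrix $B=\sum\mu_i\nu_i\nu_i^*$ has unit trace. Welch's argument gives

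$$\mathrm{Var}\sum_i\mu_i\ln|\nu_i^*x|^2\ \ge\ \mathrm{tr}\,B^2+\Big(\frac{\pi^2}6-1\Big)\sum_i\mu_i^2\ \ge\ \frac1d\Big(1+\frac{\pi^2/6-1}{M/d}\Big).$$

Our bounds concern estimates which take the logarithm before averaging, so they do not restrict log-multitaper estimates. The taper is held fixed as $\tau\lambda_F\to\infty$, and we make no claim about the best $U$ for a finite record. The examples of Section IV are allowed to change sign. We have not determined the optimal order for nonnegative tapers, or the best constants in Eq. 2.7 as $D$ approaches one.

*Bibliography*

1. Alltop, W.O. (1980). Complex sequences with low periodic correlations. *IEEE Trans. Inform. Theory* **26**, 350–354.
2. Bethuel, F., Brezis, H. and Hélein, F. (1994). *Ginzburg–Landau Vortices.* Birkhäuser, Boston.
3. Daubechies, I. (1990). The wavelet transform, time-frequency localization and signal analysis. *IEEE Trans. Inform. Theory* **36**, 961–1005.
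4. Daubechies, I., Grossmann, A. and Meyer, Y. (1986). Painless nonorthogonal expansions. *J. Math. Phys.* **27**, 1271–1283.
5. Ephraim, Y. and Roberts, W.J.J. (2005). On second-order statistics of log-periodogram with correlated components. *IEEE Signal Process. Lett.* **12**, 625–628.
6. Gautam, S.Z. (2008). A critical-exponent Balian–Low theorem. *Math. Res. Lett.* **15**, 471–483.
7. Gröchenig, K. (2001). *Foundations of Time-Frequency Analysis.* Birkhäuser, Boston.
8. Janssen, A.J.E.M. (1995). Duality and biorthogonality for Weyl–Heisenberg frames. *J. Fourier Anal. Appl.* **1**, 403–436.
9. Jerrard, R.L. (1999). Lower bounds for generalized Ginzburg–Landau functionals. *SIAM J. Math. Anal.* **30**, 721–746.
10. Nitzan, S. and Olsen, J.-F. (2013). A quantitative Balian–Low theorem. *J. Fourier Anal. Appl.* **19**, 1078–1092.
11. Nitzan, S. and Olsen, J.-F. (2019). Balian–Low type theorems in finite dimensions. *Math. Ann.* **373**, 643–677.
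12. Price, R. and Hofstetter, E.M. (1965). Bounds on the volume and height distributions of the ambiguity function. *IEEE Trans. Inform. Theory* **11**, 207–214.
13. Priestley, M.B. (1965). Evolutionary spectra and non-stationary processes. *J. Roy. Stat. Soc. Ser. B* **27**, 204–237.
14. Riedel, K.S. (1993). Optimal data-based kernel estimation of evolutionary spectra. *IEEE Trans. Signal Process.* **41**, 2439–2447. arXiv:1803.03897.
15. Riedel, K.S. and Sidorenko, A. (1996). Adaptive smoothing of the log-spectrum with multiple tapering. *IEEE Trans. Signal Process.* **44**, 1794–1800. arXiv:1803.03995.
16. Sandier, E. (1998). Lower bounds for the energy of unit vector fields and applications. *J. Funct. Anal.* **152**, 379–403.
17. Sodin, M. and Tsirelson, B. (2004). Random complex zeroes, I. Asymptotic normality. *Israel J. Math.* **144**, 125–149.
18. Stein, E.M. (1993). *Harmonic Analysis.* Princeton University Press, Princeton.
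19. Welch, L.R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* **20**, 397–399.

## Appendix A: Proof of the Variance Formula

Write $n=\tau\lambda_F$. The quantities $N/\tau$, $1/(N\lambda_F)$ and $1/N$ are all $O(n^{-1/2})$. Constants may depend on the taper, the lattice, the kernel, $f_0$ and the bounds in Eq. 2.2.

We first compare $y_{jk}$ with the same transform, $\xi_{jk}$, of the underlying white noise. We have $y_{jk}-A(f_k,t_j)\xi_{jk}=\int e(f)\,dW(f)$, where

$$e(f)=N^{-1/2}\sum_t\big[A(f,t)-A(f_k,t_j)\big]g(t/N-ja)\,e^{2\pi i(f-f_k)t}.$$

Put $\Delta=\|f-f_k\|$, and split the bracket at $A(f,t_j)$.

The sequence $[A(f,t)-A(f,t_j)]\,g(t/N-ja)$ has $O(N)$ nonzero terms. Its supremum and total variation are $O(n^{-1/2})$. Summation by parts bounds its Fourier sum by $Cn^{-1/2}N/(1+N\Delta)$.

For the other part, $|A(f,t_j)-A(f_k,t_j)|\le Cn^{-1/2}N\Delta$. Two summations by parts bound the Fourier sum of the sampled taper by $CN/(1+N\Delta)^2$. Hence

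$$|e(f)|\le\frac{Cn^{-1/2}N^{1/2}}{1+N\Delta},\qquad\int|e|^2\le\frac Cn.\tag{A1}$$

For $z=(ja,kb)$, set $u_z=y_{jk}/A(f_k,t_j)$. On the support of the kernel, $f_k\to f_0$ uniformly. Thus $f_k-f_{k'}$ is small, and $f_k+f_{k'}$ stays away from the integers. Poisson summation for the second moments of $\xi$, together with Eq. A1, gives uniformly

$$\big|\mathrm E[u_z\bar u_{z'}]\big|=F_g(z-z')^{1/2}+O(n^{-1/2}),\qquad\mathrm E[u_zu_{z'}]=O(n^{-1/2}).\tag{A2}$$

For a standard circular Gaussian pair $(u,u')$ with squared correlation modulus $x$, the Laguerre polynomials satisfy $\mathrm E[L_k(|u|^2)L_l(|u'|^2)]=\delta_{kl}x^k$. Also, $\ln|u|^2+\gamma=-\sum_{k\ge1}L_k(|u|^2)/k$ in mean square. This yields the known formula

$$\mathrm{Cov}\big[\ln|u|^2,\ln|u'|^2\big]=\mathrm{Li}_2(x).\tag{A3}$$

Let $C_{zz'}$ be the covariance of $\ln|u_z|^2$ and $\ln|u_{z'}|^2$. These logarithms have bounded fourth moments. By Eqs. A2–A3, $C_{zz'}\to\mathrm{Li}_2(F_g(z-z'))$ for each fixed $z-z'$, uniformly in $z$.

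To control distant pairs, note that $\ln|u_z|^2$ is an even function of a two-dimensional Gaussian vector. Its Hermite expansion has no linear term. Hence $|C_{zz'}|$ is at most a constant times the square of the largest canonical correlation of the two vectors. By Eq. A2,

$$|C_{zz'}|\le C\big(F_g(z-z')+1/n\big).\tag{A4}$$

Let $\mu_z$ be the weights in Eq. 2.3. The number of nonzero weights is $O(H_TH_F)$, and $H_TH_F=Dnh_Th_F=o(n)$. By Eq. A4, the pairs with $|z-z'|>L$ contribute to the variance at most

$$C\Big(\sum_{z\in\Lambda,\ |z|>L}F_g(z)+o(1)\Big)\sum_z\mu_z^2$$

in absolute value. For each fixed $z'\in\Lambda$, Riemann summation gives

$$\sum_z\mu_z\mu_{z+z'}=\frac{\int K^2+o(1)}{Dnh_Th_F}.$$

Letting $n\to\infty$ and then $L\to\infty$ proves Eq. 2.5.
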